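# The Optimal Scaling Law of SGD with Real and Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How much real data is a given amount of synthetic data worth when it is used in the best way? We answer this for one-pass SGD in power-law linear regression, with $N$ real samples among $T$ in total. We optimize over the data order, the real stepsizes, the stable synthetic stepsizes, and the teacher, which may be any average of an external model and the learner's own checkpoints. The optimal risk is determined up to constants, with no logarithmic gap, by an *equivalent real sample size*. With a frozen external teacher this size is $N$, and two-stage training is rate-optimal. With self-generated labels mixed in at random it is $\sqrt{NT}$. With self-generated labels in the best order it is $N^{1/(2a)}T^{1-1/(2a)}$, where $a>1$ is the spectral exponent. On hard tasks, this identifies the order of the synthetic budget that is necessary and sufficient for SGD to reach the minimax rate.

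## 1 Introduction

Human labels are scarce, while a trained model can label any number of inputs. Training on such labels carries a risk. Recursion can degrade the model (Shumailov et al., 2024), and a fixed share of biased labels leaves an error floor known as *strong model collapse* (Dohmatob et al., 2024).

Li and Zou (2026) showed that for one-pass SGD in linear regression the outcome depends on the protocol. Shuffling the two sources produces the floor, whereas placing the synthetic samples first removes it. They compare two protocols under one fixed teacher, and their two-stage scaling law is only an upper bound. The underlying design question remains:

> *Given $N$ real and $M$ synthetic samples, what is the smallest risk that any curriculum can reach?*

We answer it with matching bounds. Let $T=N+M$. Suppose the eigenvalues decay as $i^{-a}$ and the energy of the signal left to learn decays as $i^{-b}$. Apart from the cost of copying the external teacher, the optimal excess risk is of order
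$$N_{\rm eq}^{-(b-1)/a}+N^{-(b-1)/b},$$
where $N_{\rm eq}$ depends on the class of curricula.

| Class of curricula | $N_{\rm eq}$ | Attained by |
|---|---|---|
| Frozen teacher, any order | $N$ | two-stage training |
| Self-labelling allowed, random order | $N^{1/2}\,T^{1/2}$ | mixed mean-teacher training |
| Self-labelling allowed, any order | $N^{\frac1{2a}}\,T^{1-\frac1{2a}}$ | interleaved mean-teacher training |

*Table 1. Equivalent real sample size.*

Our contributions are as follows.

- In Section 4.1, we prove a finite-sample risk bound for self-labelled training under any spectrum. It allows real stepsizes far beyond the usual stability limit.
- In Section 4.2, we prove a lower bound for every curriculum, with no restriction on the size of the real steps.
- In Section 4.3, we show that the bounds match in all three classes. The frozen case settles the tightness of two-stage training in the unsketched model.
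- In Section 4.4, we give problems on which self-generated data succeeds while stable multi-epoch training on the real data fails.

**Notations.** We write $\|w\|_H^2=w^\top Hw$, and $\lesssim,\gtrsim,\asymp$ for relations up to constants. The constants are absolute in Theorem 1, Corollary 2 and Appendix A. Elsewhere they may depend on the constants in Assumptions 1–3, but never on $N$, $M$ or the curriculum.

## 2 Related Work

**Synthetic data and data schedules.** The closest work is Li and Zou (2026), whose two-source model we adopt. Shabanzadeh et al. (2026) obtain minimax rates for transfer followed by ridge or SGD fine-tuning. Wen et al. (2026) optimize the data schedule under given learning-rate schedules, and Zhu et al. (2026) optimize data quality jointly with batch size. Gerstgrasser et al. (2024) and Turgeman and Tirer (2026) show that recursive training can avoid collapse while the real fraction vanishes. We ask for the best achievable rate, and we optimize over the teacher as well as the schedule.

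**Self-distillation.** Known benefits include regularization (Mobahi et al., 2020), implicit checkpoint ensembling (Wang et al., 2026), and better scaling for a student than for its teacher (D. Wu et al., 2026). W. Wu et al. (2026) determine how many unlabeled inputs an SGD student needs to approach its teacher's risk. Caponnetto and Yao (2010) used unlabeled inputs for hard kernel regression.

Our protocols use the mean teacher of Tarvainen and Valpola (2017). The observation that it approximates damped natural gradient descent is due to Klochkov (2025), who proves this for full-batch gradients and a small supervised weight. What we add is the single-sample stochastic analysis, the resulting cost in synthetic samples, and the proof that this cost is optimal.

**SGD in high-dimensional linear regression.** Our assumptions follow Zou et al. (2023) and Lin et al. (2024). With real data alone and bounded stepsizes, Li et al. (2026) find the optimal rate $N^{-(b-1)/\max\{a,b\}}$. We borrow their power-decay schedule. On *hard* tasks, meaning $b<a$, that rate is slower than the minimax rate $N^{-(b-1)/b}$. Multiple passes can close the gap (Pillaud-Vivien et al., 2018), and Section 4.4 compares this remedy with ours.

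## 3 Preliminaries

**Problem Setup.** Features $x$ lie in a separable Hilbert space. Their second moment $H=\mathbb E[xx^\top]$ has finite trace and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. A subscript $i$ denotes a coordinate in its eigenbasis. Parameters need only have finite $H$-norm. The real parameter is $w_1^*$, the external teacher is $w_2^*=w_1^*+\delta$, and the excess risk is $\mathcal E(w)=\frac12\|w-w_1^*\|_H^2$.

**Assumption 1 (Fourth moments).** There are $\alpha\ge1$ and $\beta>0$ such that, for every PSD matrix $A$,
$$HAH+\beta\operatorname{tr}(HA)H\preceq\mathbb E[xx^\top Axx^\top]\preceq\alpha\operatorname{tr}(HA)H.$$

Gaussian features satisfy this with $\alpha=3$ and $\beta=1$.

**Assumption 2 (Labels).** Every sample has a fresh feature $x$ from the same distribution. A real label is $\langle x,w_1^*\rangle+\xi$. A synthetic label from a teacher $u$ is $\langle x,u\rangle+\xi$. The noise $\xi$ is independent and centered, with variance $\sigma_1^2$ for real labels and $\sigma_2^2$ for synthetic ones.

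**Assumption 3 (Power laws).** We have $\sigma_1,\sigma_2\asymp1$. The pair $(w_1^*,\delta)$ is random and independent of the features and noise. For some $a,b_1,b_2>1$,
$$\lambda_i\asymp i^{-a},\qquad \lambda_i\mathbb E(w^*_{1,i})^2\asymp i^{-b_1},\qquad \lambda_i\mathbb E\delta_i^2\asymp i^{-b_2},\qquad \mathbb E[w^*_{1,i}\delta_i]=0.$$

We set $b=\max\{b_1,b_2\}$. Li and Zou (2026) consider $b_1=a$.

**Training protocol.** Starting from $w_0=0$, SGD runs $T=N+M$ steps
$$w_t=w_{t-1}-(\text{stepsize})\cdot(\langle x_t,w_{t-1}\rangle-y_t)\,x_t$$
and outputs $w_T$. A *curriculum* fixes the following in advance for each $t$.

1. A probability $\rho_t\in[0,1]$ that step $t$ is real, with $\sum_t\rho_t=N$. Sources are drawn independently. Taking $\rho_t\in\{0,1\}$ gives any deterministic order.
2. A stepsize $\Gamma_t\in[0,\infty)$ if the step is real, and $\eta_t\in[0,2/\lambda_1]$ if it is synthetic.
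3. A teacher $u_t=\pi_t^*w_2^*+\sum_{j<t}\pi_{t,j}w_j$, with nonnegative weights summing to one.

A sample is discarded by giving it stepsize zero. A curriculum is **frozen** if $\pi_t^*\equiv1$, and **mixed** if $\rho_t\equiv N/T$. The three rows of Table 1 are the frozen curricula, the mixed curricula, and all curricula.

## 4 Main Results

### 4.1 Self-labelled Training

Fix a number of cycles $K$, an integer $m\ge1$, parameters $q,\mu>0$, and $\eta_1\ge\dots\ge\eta_K>0$. Put
$$\tau_n=m\eta_n,\qquad\gamma_n=q\tau_n.$$
The learner $w$ and the teacher $u$ both start at $w_{\rm init}$. The *teacher update* in cycle $n$ is $u\leftarrow u+\mu\eta_n(w-u)$. It is performed simultaneously with an SGD step, using the values before that step.

*Interleaved protocol.* Cycle $n$ has one real step of size $\gamma_n$, followed by $m$ synthetic steps of size $\eta_n$ labelled by $u$. The teacher is updated at every synthetic step.

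*Mixed protocol.* Here $m=1$ and $q^2\le\rho\le1/2$. Cycle $n$ is a single step. With probability $\rho$ it is real, with size $\gamma_n/\rho$. Otherwise it is labelled by $u$, with size $\eta_n/(1-\rho)$. The teacher is updated at every step.

Define
$$\widetilde H=\mu H(H+\mu I)^{-1},\qquad S_n=\sum_{j>n}\tau_j,\qquad\chi=1+\frac1{q^2m},$$
and let $\tilde\lambda_i$ be the eigenvalues of $\widetilde H$.

**Theorem 1 (An upper bound for self-labelled training).** *Suppose Assumptions 1 and 2 hold and $q\le1/16$. Suppose that, for a sufficiently small absolute constant $c_0$,*
$$\eta_1(\alpha\operatorname{tr}H+\mu)\le c_0,\qquad \alpha q^2\sum_i\min\{1,\tau_1\lambda_i\}\le c_0,\qquad \alpha\chi\sum_i\min\{\gamma_1\tilde\lambda_i,\,K\gamma_1^2\tilde\lambda_i^2\}\le c_0.\tag{1}$$
*Let $e_0=w_{\rm init}-w_1^*$ be independent of the subsequent features, noise and sources, and let $\bar\sigma^2=\sigma_1^2+\sigma_2^2+\alpha\mathbb E\|e_0\|_H^2$. Under either protocol, the last iterate satisfies*
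$$\mathbb E\mathcal E(w)\lesssim\mathbb E\big\|e^{-qS_0\widetilde H/2}e_0\big\|_H^2+\bar\sigma^2(\mathsf{Var}+\mathsf{Fluc}),$$
*where*
$$\mathsf{Var}=\chi\sum_n\gamma_n^2\operatorname{tr}\big(\widetilde H^2e^{-qS_n\widetilde H}\big),$$
$$\mathsf{Fluc}=\sum_n\gamma_n^2\operatorname{tr}\big(H^2e^{-S_{n-1}H}\big)+\sum_n\eta_n\tau_n\operatorname{tr}\big(H^2(I+\tau_nH)^{-1}e^{-S_nH}\big).$$

**Interpretation.** The bias and variance have the usual form for SGD, with the spectrum clipped at level $\mu$. The familiar limit $1/\operatorname{tr}H$ now constrains only the synthetic stepsize. A large real step makes progress in the weak directions and disturbs the strong ones. The synthetic steps repair this disturbance, and the middle condition in (1) says how much repair is needed.

**Corollary 2 (Any spectral cutoff).** *Suppose Assumptions 1 and 2 hold, $N\ge2$ and $0<\mu\le\lambda_1$. Let $D_\mu=\sum_i\min\{1,\lambda_i^2/\mu^2\}$. There are absolute constants $c,C>0$ such that, if*
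$$\alpha D_\mu\log^2N\le cN\qquad\text{and}\qquad m\ge C\big(\alpha\mu^{-1}\operatorname{tr}H\,\log N\big)^2,$$
*then interleaved training with $N$ real and $mN$ self-labelled samples can be tuned to give*
$$\mathbb E\mathcal E(w)\lesssim\sum_{i:\lambda_i<\mu}\lambda_i\mathbb Ee_{0,i}^2+\bar\sigma^2\,\frac{D_\mu\log^2N}{N}.$$

Both proofs are in Appendix A.

### 4.2 Arbitrary Curricula

For each class in Table 1, define
$$F(N,M)=\underbrace{T^{-\frac{b_1-1}{\max\{a,b_1\}}}}_{\text{total data}}+\underbrace{N_{\rm eq}^{-\frac{b-1}{a}}}_{\text{optimization}}+\underbrace{N^{-\frac{b-1}{b}}}_{\text{real label noise}}.$$

**Theorem 3 (A lower bound for every curriculum).** *Suppose Assumptions 1–3 hold, $N\ge1$ and $M\ge0$. Every curriculum in each of the three classes satisfies*
$$\mathbb E\mathcal E(w_T)\gtrsim F(N,M).$$

**Interpretation.** The noise injected by a real step is proportional to the current risk, so successive large steps multiply their effects. A teacher formed by averaging checkpoints cannot remove this noise from the weak directions faster than ordinary gradient descent does. Bounded final risk therefore forces the $j$-th largest real step of a deterministic order to be $O((T/j)^{1-1/(2a)})$. Summing over $j\le N$ gives $N_{\rm eq}$.

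The proof is in Appendix B. By conditioning on the order, the first and third rows of Table 1 also give lower bounds for fixed-budget shuffles.

### 4.3 Optimal Scaling Laws

**Theorem 4 (Optimal scaling law).** *Suppose Assumptions 1–3 hold and $M\ge2N$. For each class in Table 1,*
$$\inf_{\text{curricula in the class}}\mathbb E\mathcal E(w_T)\ \asymp\ T^{-\frac{b_1-1}{\max\{a,b_1\}}}+N_{\rm eq}^{-\frac{b-1}{a}}+N^{-\frac{b-1}{b}}.$$
*The rate is attained by first training on the external teacher if $b_2>b_1$, and then running real-only SGD, the mixed protocol, or the interleaved protocol, respectively.*

The proof is in Appendix C.

**Interpretation.** A frozen teacher is worth an initialization and, up to constants, nothing more. No replay, alternation or reweighting improves on the rate of tuned two-stage training. In the setting $b_1=a<b_2$ of Li and Zou (2026), the optimum is $T^{-(a-1)/a}+N^{-(b_2-1)/b_2}$.

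Self-generated labels contain no new information about $w_1^*$, so they leave the last term unchanged. They do reduce the optimization term, by an amount that depends on the order. Under random mixing, two real samples sometimes arrive before the first disturbance has been repaired. Even spacing prevents this, and it gives a better exponent at the same mixing ratio.

Solving $N_{\rm eq}\gtrsim N^{a/b}$ for $T$ gives the following consequence.

**Corollary 5 (The synthetic budget for the minimax rate).** *In Theorem 4, let $b_2\le b_1=b<a$, so that the task is hard and the external teacher gives no advantage. Then the rate $N^{-(b-1)/b}$ is*

- *not attainable by frozen curricula, for any $M$;*
- *attainable by mixed curricula if and only if $M\gtrsim N^{2a/b-1}$;*
- *attainable by general curricula if and only if $M\gtrsim N^{(2a^2/b-1)/(2a-1)}$.*

For example, take $a=2$ and $b=3/2$. Real-only one-pass SGD has rate $N^{-1/4}$. Reaching $N^{-1/3}$ takes order $N^{5/3}$ self-labelled samples in random order, and order $N^{13/9}$ in the best order. In both cases the real fraction of the data tends to zero.

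### 4.4 Synthetic Benefit Beyond Data Repetition

Repeating the real data also helps on hard tasks. However, it stops helping once weak directions let the model memorize the sample. Self-labelled data uses fresh inputs and avoids this obstacle.

**Proposition 6.** *Fix $1<b<a$. For every large $N$ there is a Gaussian problem, with $\sigma_1=\sigma_2=1$ and $\|w_1^*\|_H\lesssim1$, on which the expected excess risk is*

1. *$\gtrsim1$ for ridge regression with any nonnegative penalty, and for multi-epoch SGD from zero on the $N$ real samples, provided each stepsize times the norm of its batch Hessian is at most $2$;*
2. *$\gtrsim N^{-(b-1)/a}$ for real-only one-pass SGD with any nonnegative stepsize schedule;*
3. *$\lesssim N^{-(b-1)/b}\log^2N$ for interleaved training with $\mathrm{poly}(N)$ self-labelled samples.*

The proof is in Appendix D.

## 5 Conclusion

We determined the optimal scaling law of one-pass SGD over real and synthetic curricula. A frozen teacher improves the rate only through the starting point. A teacher that follows the learner also makes large real steps stable, which raises the equivalent real sample size to $\sqrt{NT}$ in random order and to $N^{1/(2a)}T^{1-1/(2a)}$ in the best order.

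**Limitations.** We assume shared covariates, known sample sources and an unsketched model. The lower bound concerns a single trajectory with batch size one, predetermined schedules and stable synthetic steps. Mini-batches, momentum, restarts or extrapolated teachers may change the exchange rate. The mixed law concerns the risk averaged over independently drawn sources, and a typical order may behave better. The optimal tuning uses the exponents, and we report no experiments.

## A Self-labelled Training Upper Bound Analysis

We use Assumption 1 only through one consequence. For a fixed vector $v$ and label noise of variance $\sigma^2$, the gradient coordinate $Y_i=(\langle x,v\rangle-\xi)x_i$ has mean $\lambda_iv_i$, and
$$(\sigma^2+\beta\|v\|_H^2)\lambda_i\le\operatorname{Var}Y_i\le\mathbb EY_i^2\le(\sigma^2+\alpha\|v\|_H^2)\lambda_i.\tag{2}$$

### A.1 Change of variables

Let $P=\mu(H+\mu I)^{-1}$ and define
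$$z=w-u,\qquad\phi=u-w_1^*+Pz.$$
The error is then $e=w-w_1^*=\phi+(I-P)z$. The variable $\phi$ is chosen so that synthetic steps preserve its mean.

Let $(\phi_n,z_n)$ be the state after cycle $n$, so that $(\phi_0,z_0)=(e_0,0)$. Put
$$\Psi_n=\mathbb E\|\phi_n\|_H^2+\mathbb E\|z_n\|_H^2,\qquad V_n=\sigma_1^2+\sigma_2^2+\alpha\Psi_{n-1},\qquad S_{k,n}=\sum_{k<j\le n}\tau_j.$$
Then $\mathbb E\|e_n\|_H^2\le2\Psi_n$.

When working in one eigendirection, we drop the index $i$ and write
$$\nu=\lambda+\mu,\qquad p=\mu/\nu,\qquad s_n=\tau_n\nu,\qquad h_n=\gamma_n\lambda.$$
Note that $\tilde\lambda=p\lambda$, that $h_n\le qs_n\le s_n/16$, and that $\chi\gamma_n^2=\gamma_n^2+\eta_n\tau_n$. Taking $c_0\le1/256$, the last condition in (1) gives $h_np=\gamma_n\tilde\lambda\le1/16$.

### A.2 One cycle

**Lemma A.1.** *In each eigendirection,*
$$(\phi_n,z_n)=A_n(\phi_{n-1},z_{n-1})+(\varepsilon_n,\varepsilon_n'),$$
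*where $A_n$ is a deterministic $2\times2$ matrix and the last pair has mean zero given the past. If $(\phi',z')=A_n(\phi,z)$, then*
$$|\phi'|\le(1-h_np)|\phi|+h_np|z|,\qquad|z'|\le e^{-3s_n/4}|z|+2h_ne^{-s_n}|\phi|.\tag{3}$$
*Moreover,*
$$\mathbb E\varepsilon_n^2\lesssim V_n\lambda p^2\chi\gamma_n^2,\qquad\mathbb E(\varepsilon_n')^2\lesssim V_n\lambda\Big(\gamma_n^2e^{-s_n}+\frac{\eta_n\tau_n}{1+s_n}\Big).\tag{4}$$

*Proof.* We drop the index $n$.

**Mixed protocol.** The increment of $w$ is $-he-\eta\lambda z+\zeta$, where $\zeta$ is conditionally centered. By (2) and $q^2\le\rho\le1/2$, we have $\mathbb E\zeta^2\lesssim V\lambda\eta^2$. Since $p\nu=\mu$, the new state is
$$\big(\phi-hpe+p\zeta,\ \ (1-s)z-he+\zeta\big).$$
Here $s=\eta\nu\le c_0$, so (3) and (4) follow.

**Interleaved protocol.** The real step adds $\Delta=-\gamma He+\gamma\zeta_0$ to $z$, and adds $P\Delta$ to $\phi$. By (2), both $\mathbb E\Delta_i^2$ and $\gamma^2\mathbb E\zeta_{0,i}^2$ are at most $2V\gamma^2\lambda_i$.

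Let $z^{(0)}=z+\Delta$. The $j$-th synthetic step gives
$$z^{(j)}=(I-\eta(H+\mu I))z^{(j-1)}+\eta\zeta_j,$$
and it adds exactly $\eta P\zeta_j$ to $\phi$. The $\zeta_j$ are martingale differences. For $j\ge1$,
$$\mathbb E\zeta_{j,i}^2\le\lambda_if_{j-1},\qquad\text{where }f_j=\sigma_2^2+\alpha\mathbb E\|z^{(j)}\|_H^2.$$
Thus $A(\phi,z)=\big(\phi-hpe,\ (1-\eta\nu)^m(z-he)\big)$, which satisfies (3), and
$$\varepsilon=p\Big(\gamma\zeta_0+\eta\sum_{j=1}^m\zeta_j\Big),\qquad\varepsilon'=(1-\eta\nu)^m\gamma\zeta_0+\eta\sum_{j=1}^m(1-\eta\nu)^{m-j}\zeta_j.$$

It remains to control $f_j$, which is large just after the real step. Let $k_j=\sum_i\lambda_i^2(1+j\eta\lambda_i)^{-2}$. Since $\eta\lambda_1\le1$,
$$\sum_{j\ge0}k_j\le\frac{2\operatorname{tr}H}{\eta},\qquad k_l\le4k_j\quad\text{whenever }l\ge\frac{j-1}2.$$
In each product $k_lk_{j-1-l}$, one index is at least $(j-1)/2$. Hence $\sum_{l<j}k_lk_{j-1-l}\le16k_j\operatorname{tr}H/\eta$.

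Unrolling $z^{(j)}$ and using $(1-\eta\nu)^j\le(1+j\eta\lambda)^{-1}$ gives
$$f_j\le2V+4\alpha V\gamma^2k_j+\alpha\eta^2\sum_{l<j}k_{j-1-l}f_l.$$
As $\alpha\eta\operatorname{tr}H\le1/32$, induction yields $f_j\le4V+8\alpha V\gamma^2k_j$. Also, $\alpha\gamma^2k_m\le\alpha q^2\sum_i\min\{1,\tau\lambda_i\}\le c_0$. Therefore
$$\eta^2\sum_{j<m}f_j\lesssim V(\eta\tau+\gamma^2),\qquad f_j\lesssim V\quad\text{for }j\ge\frac{m-1}2.\tag{5}$$

The first part of (5) proves the bound on $\varepsilon$. In $\mathbb E(\varepsilon')^2$, the terms with $j\le m/2$ carry a factor of at most $e^{-s}$, so they contribute $\lesssim V\lambda(\gamma^2+\eta\tau)e^{-s}$. By the second part of (5), the other terms contribute
$$\lesssim V\lambda\eta^2\min\{m,1/(\eta\nu)\}\lesssim V\lambda\eta\tau/(1+s).$$
This proves (4). ∎

### A.3 The mean dynamics

**Lemma A.2.** *Set $h_0=h_1$. If $0\le k\le n$ and $(\phi',z')=A_n\cdots A_{k+1}(\phi,z)$, then*
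$$\phi'^2+z'^2\lesssim\big(\phi^2+p^2(1+h_k^2)z^2\big)e^{-q\tilde\lambda S_{k,n}}+z^2e^{-\lambda S_{k,n}}.$$

*Proof.* In this proof, $(\phi_j,z_j)$ denotes the noiseless trajectory that starts at $(\phi,z)$ at time $k$. Let $\kappa_j=p(1+16h_j)/4$. We claim that
$$|\phi_j|+\kappa_j|z_j|\le(1-h_jp/2)\big(|\phi_{j-1}|+\kappa_j|z_{j-1}|\big).\tag{6}$$

Apply (3) and drop $j$. The coefficient of $|\phi_{j-1}|$ is $1-hp+2\kappa he^{-s}$. This is at most $1-hp/2$, because $(1+16h)e^{-s}\le1$.

For the coefficient of $|z_{j-1}|$, we need $hp/\kappa+hp/2\le1-e^{-3s/4}$. Since $hp\le\min\{h,1/16\}\le2h/(1+16h)$ and $s\ge16h$,
$$\frac{hp}\kappa+\frac{hp}2\le\frac{5h}{1+16h}\le\frac{12h}{1+12h}\le1-e^{-3s/4}.$$
This proves (6).

The weights $\kappa_j$ are nonincreasing. So (6) gives $|\phi_j|\le We^{-q\tilde\lambda S_{k,j}/2}$, where $W=|\phi|+\kappa_k|z|$. Now unroll the second inequality in (3), using $h_j\le qs_j$ and $q\tilde\lambda/2\le\nu/4$:
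$$|z_n|\le e^{-3\nu S_{k,n}/4}|z|+2qWe^{-q\tilde\lambda S_{k,n}/2}\sum_{k<j\le n}s_je^{-\nu S_{j-1,n}/2}.$$
The last sum is at most $\int_0^\infty e^{-x/2}dx=2$. Squaring completes the proof. ∎

### A.4 Proof of Theorem 1

We have $h_k^2e^{-s_k}\lesssim1$ and $h_k^2\eta_k\tau_k/s_k\le\gamma_k^2\eta_k\lambda\le\gamma_k^2$. Hence (4) gives
$$\mathbb E\big[\varepsilon_k^2+p^2(1+h_k^2)(\varepsilon_k')^2\big]\lesssim V_k\lambda p^2\chi\gamma_k^2.$$

The state after cycle $n$ is the sum of the propagated initial state and the propagated noises. These terms are orthogonal in $L^2$. Apply Lemma A.2 to each term, multiply by $\lambda$, and sum over directions:
$$\Psi_n\lesssim\mathbb E\big\|e^{-qS_{0,n}\widetilde H/2}e_0\big\|_H^2+\Big(\max_{k\le n}V_k\Big)B_n,\tag{7}$$
where
$$B_n=\sum_i\sum_{k\le n}\Big[\chi\gamma_k^2\tilde\lambda_i^2e^{-q\tilde\lambda_iS_{k,n}}+\gamma_k^2\lambda_i^2e^{-\lambda_iS_{k-1,n}}+\frac{\eta_k\tau_k\lambda_i^2}{1+\tau_k\lambda_i}e^{-\lambda_iS_{k,n}}\Big].$$

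We bound the three sums over $k$ in a fixed direction.

- The first is at most $\chi K\gamma_1^2\tilde\lambda^2$. Since $\gamma_k\tilde\lambda\le1/16$, comparison with an integral also bounds it by $O(\chi\gamma_1\tilde\lambda)$.
- The second is at most $q^2\max_k(\tau_k\lambda e^{-\tau_k\lambda/2})\sum_k\tau_k\lambda e^{-\lambda S_{k-1,n}/2}\le2q^2\min\{1,\tau_1\lambda\}$.
- The third is at most $\eta_1\lambda\sum_k(1-e^{-\tau_k\lambda})e^{-\lambda S_{k,n}}\le\eta_1\lambda$, by telescoping.

By (1), $B_n\lesssim c_0/\alpha$. For small $c_0$, (7) therefore gives
$$\Psi_n\le C\,\mathbb E\|e_0\|_H^2+\frac{\sigma_1^2+\sigma_2^2}{2\alpha}+\frac12\max_{k<n}\Psi_k.$$
Induction shows that $V_n\lesssim\bar\sigma^2$ for all $n$. Substituting this into (7) at $n=K$, where $B_K=\mathsf{Var}+\mathsf{Fluc}$, proves the theorem. ∎

### A.5 Proof of Corollary 2

Take $K=N$, $q=m^{-1/2}$ and $\eta_n\equiv\eta=2\log N/(N\mu\sqrt m)$. Then $\chi=2$ and $\gamma_n\equiv\gamma=2\log N/(N\mu)$.

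For large $C$ we have $q\le1/16$ and $\eta(\alpha\operatorname{tr}H+\mu)\le c_0/N$. We also have
$$q^2\sum_i\min\{1,\tau_1\lambda_i\}\le\eta\operatorname{tr}H,\qquad N\gamma^2\operatorname{tr}\widetilde H^2\le\frac{4D_\mu\log^2N}N.$$
So (1) holds and $\mathsf{Var}\lesssim D_\mu\log^2N/N$. The last two bounds listed in Appendix A.4 give $\mathsf{Fluc}\lesssim1/N$.

For $\lambda_i\ge\mu$, the squared bias factor is $e^{-N\gamma\tilde\lambda_i}\le1/N$. Since $D_\mu\ge1$, the result follows. ∎

## B Lower Bound Analysis

We prove Theorem 3. Write $\theta=1-\frac1{2a}$.

For the frozen and general classes, condition on the sources. By Markov's inequality, at most $2N$ steps are real with probability at least $1/2$. It therefore suffices to treat two cases:

- **(D)** $\rho_t\in\{0,1\}$ and $\sum_t\rho_t\le2N$;
- **(M)** $\rho_t\equiv N/T$.

Since $F\lesssim1$, we may also assume that $\mathbb E\|w_T-w_1^*\|_H^2\le1$.

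### B.1 Excess risk decomposition

Let $\bar\gamma_t=\rho_t\Gamma_t+(1-\rho_t)\eta_t$. The *mass* of an interval of steps is $\sum\bar\gamma_t$, and its *real mass* is $\sum\rho_t\Gamma_t$. The update is
$$w_t=(I-\bar\gamma_tH)w_{t-1}+\rho_t\Gamma_tHw_1^*+(1-\rho_t)\eta_tHu_t+\zeta_t,$$
where $\zeta_t$ is centered given $(w_1^*,\delta)$ and the past. Put $R_t=\sigma_1^2+\beta\mathbb E\|w_t-w_1^*\|_H^2$. By (2) and the law of total variance,
$$\mathbb E\zeta_{t,i}^2\ge\lambda_i\big(\rho_t\Gamma_t^2R_{t-1}+(1-\rho_t)\eta_t^2\sigma_2^2\big).\tag{8}$$

Define the response $g_{t,s}(\lambda)$ by $g_{t,s}=0$ for $t<s$, by $g_{s,s}=1$, and by
$$g_{t,s}=(1-\bar\gamma_t\lambda)g_{t-1,s}+(1-\rho_t)\eta_t\lambda\sum_{j<t}\pi_{t,j}g_{j,s}\qquad(t>s).$$
The teacher weights are nonnegative and sum to at most one. So if $\bar\gamma_j\lambda\le1$ for all $s<j\le t$, induction gives
$$\prod_{s<j\le t}(1-\bar\gamma_j\lambda)\le g_{t,s}(\lambda)\le1.\tag{9}$$

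By linearity,
$$w_{t,i}=\sum_{s\le t}g_{t,s}(\lambda_i)\Big(\lambda_i\rho_s\Gamma_sw^*_{1,i}+\lambda_i(1-\rho_s)\eta_s\pi_s^*w^*_{2,i}+\zeta_{s,i}\Big).\tag{10}$$
The noise terms are orthogonal to each other and to the parameters. At time $T$, the coefficients of $w^*_{1,i}$ and $w^*_{2,i}$ are
$$G_{1,i}=\lambda_i\sum_s\rho_s\Gamma_sg_{T,s}(\lambda_i),\qquad G_{2,i}=\lambda_i\sum_s(1-\rho_s)\eta_s\pi_s^*g_{T,s}(\lambda_i).$$
Write $G_i=G_{1,i}+G_{2,i}$.

The mean error in direction $i$ is $(G_i-1)w^*_{1,i}+G_{2,i}\delta_i$. By Assumption 3, it contributes order $(1-G_i)^2i^{-b_1}+G_{2,i}^2i^{-b_2}$ to the risk. By (8) and Cauchy–Schwarz, the noise contributes $\gtrsim G_{1,i}^2/N+G_{2,i}^2/T$. Since $1-G_{1,i}=(1-G_i)+G_{2,i}$, we obtain
$$\mathbb E\mathcal E(w_T)\gtrsim\sum_i\Big[(1-G_i)^2i^{-b_1}+\frac{G_i^2}T\Big]+\sum_i\Big[(1-G_{1,i})^2i^{-b}+\frac{G_{1,i}^2}N\Big].\tag{11}$$

Whatever the coefficients are, the two brackets are $\gtrsim\min\{i^{-b_1},1/T\}$ and $\gtrsim\min\{i^{-b},1/N\}$. Hence
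$$\mathbb E\mathcal E(w_T)\gtrsim T^{-(b_1-1)/b_1}+N^{-(b-1)/b}.\tag{12}$$

### B.2 A bound on the real steps

**Lemma B.1.** *Consider an interval of steps that ends at $T$ and has mass $S$. The $j$-th largest value of $\sqrt{\rho_t}\,\Gamma_t$ in this interval is $\lesssim(1+S/j)^\theta$.*

*Proof.* Let $s\le t$, and let $L$ be the mass of $(s,t]$. If $\lambda_iL\le1/2$, then (9) gives $g_{t,s}(\lambda_i)\ge1/2$. The power law gives
$$\sum_{i:\lambda_iL\le1/2}\lambda_i^2\gtrsim(1+L)^{-2\theta}.\tag{13}$$
Keep only the noise of step $s$ in (10), and apply (8). For some constant $c>0$,
$$R_t\ge c\,\rho_s\Gamma_s^2(1+L)^{-2\theta}R_{s-1}.\tag{14}$$

Let $s_1<\dots<s_j$ be the times of the $j$ largest values, and let $h$ be the smallest of these values. Put $s_{j+1}=T+1$. Let $L_l$ be the mass strictly between $s_l$ and $s_{l+1}$, so that $\sum_lL_l\le S$.

Multiply (14) over the pairs $(s,t)=(s_l,s_{l+1}-1)$ and apply the AM–GM inequality:
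$$1+\frac{\beta}{\sigma_1^2}\ \ge\ \frac{R_T}{R_{s_1-1}}\ \ge\ (ch^2)^j\prod_{l=1}^j(1+L_l)^{-2\theta}\ \ge\ \Big(ch^2(1+S/j)^{-2\theta}\Big)^j.$$
Taking $j$-th roots proves the lemma. ∎

### B.3 General and mixed curricula

Let $S$ and $U$ be the mass and real mass of the whole run. We have $\rho_t\Gamma_t\le\sqrt{\rho_t}\Gamma_t$ and $\eta_t\lesssim1$. Summing Lemma B.1 over $j\le T$ gives $S\lesssim T+T^{1-\theta}S^\theta$. Since $\theta<1$, it follows that $S\lesssim T$.

In case (D), summing over $j\le2N$ gives
$$U\lesssim N+N^{1-\theta}S^\theta,\tag{15}$$
so $U\lesssim N^{1-\theta}T^\theta$. In case (M),
$$U=\sqrt{N/T}\,\sum_t\sqrt{\rho_t}\,\Gamma_t\lesssim\sqrt{NT}.$$
Thus $U\lesssim N_{\rm eq}$ in both the general and the mixed class.

Choose a small constant $c$. If $\lambda_i\le c/N_{\rm eq}$, then $\bar\gamma_t\lambda_i\le(U+2/\lambda_1)\lambda_i\le1$ for every $t$. So (9) gives $G_{1,i}\le\lambda_iU\le1/2$. In the same way, $\lambda_i\le c/T$ implies $G_i\le\lambda_iS\le1/2$. Summing (11) over these directions gives
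$$\mathbb E\mathcal E(w_T)\gtrsim N_{\rm eq}^{-(b-1)/a}+T^{-(b_1-1)/a}.$$
Together with (12), this proves Theorem 3 for these two classes.

### B.4 Frozen curricula

Only the term $N^{-(b-1)/a}$ remains. We are in case (D), and now $g_{T,s}(\lambda)=\prod_{t>s}(1-\bar\gamma_t\lambda)$.

Let $S^{(s)}$ and $U^{(s)}$ be the mass and real mass of $[s,T]$. By Lemma B.1, inequality (15) holds for each such interval. Young's inequality then gives $U^{(s)}\le CN+S^{(s)}/4$.

Fix $\lambda=\lambda_i\le\min\{1/N,\lambda_1/2\}$. A synthetic factor of $g_{T,s}$ lies in $[0,e^{-\eta_t\lambda}]$, and a real factor has absolute value at most $e^{\Gamma_t\lambda}$. So for each real step $s$,
$$|g_{T,s}(\lambda)|\le e^{\lambda(2U^{(s)}-S^{(s)})}\lesssim e^{-\lambda S^{(s)}/2}.$$

Group the nonzero real steps by the integer $l\ge1$ with $l-1<\lambda S^{(s)}\le l$. Group $l$ lies in an interval that ends at $T$ and has mass at most $l/\lambda$. By (15),
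$$|G_{1,i}|\lesssim\lambda\sum_{l\ge1}e^{-l/2}\big(N+N^{1-\theta}(l/\lambda)^\theta\big)\lesssim(N\lambda)^{1-\theta}.$$
Hence $|G_{1,i}|\le1/2$ whenever $\lambda_i\le c/N$, and (11) gives the term $N^{-(b-1)/a}$. This completes the proof of Theorem 3. ∎

## C Scaling Law Analysis

### C.1 Power decay

For a horizon $K$, let
$$t_n=\frac{K-n+1}K,\qquad\omega_n=t_n^{2a-1},\qquad\Omega_n=\sum_{l=n}^K\omega_l.$$
Then $\Omega_n\asymp Kt_n^{2a}$, and $\Omega_{n+1}\gtrsim\Omega_n$ for $n<K$. We also use the integral estimate
$$\sum_ii^{-r}e^{-cL\lambda_i}\lesssim L^{-(r-1)/a}\qquad(r>1,\ L\gtrsim1).\tag{16}$$

**Lemma C.1.** *If $0\le x_i\le\gamma\lambda_i$ and $c>0$ is a constant, then*
$$\sum_i\sum_{n=1}^K(x_i\omega_n)^2e^{-cx_i\Omega_n}\lesssim\frac{(K\gamma)^{1/a}}K.$$

*Proof.* Put $y=Kx_i$. The inner sum is at most $y^2/K$. Next, compare its $n$-th term with an integral over $[t_n,t_n+1/K]\subset[t_n,2t_n]$. This shows that the inner sum is also
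$$\lesssim\frac1K\int_0^\infty y^2t^{4a-2}e^{-c'yt^{2a}}dt\lesssim\frac{y^{1/(2a)}}K.$$
With $J=(K\gamma)^{1/a}$ we have $y\lesssim(J/i)^a$. Finally, $\sum_i\min\{(J/i)^{2a},(J/i)^{1/2}\}\lesssim J$. ∎

The next lemma is the single-source rate of Li et al. (2026), in the form we need.

**Lemma C.2.** *Let $e_n=(I-\gamma\omega_nH)e_{n-1}+\zeta_n$ for $n\le K$, where the $\zeta_n$ are martingale differences with*
$$\mathbb E\zeta_{n,i}^2\le2(\gamma\omega_n)^2\lambda_i\big(\sigma^2+\alpha\mathbb E\|e_{n-1}\|_H^2\big),\qquad\sigma\lesssim1.$$
*Suppose $\lambda_i\mathbb Ee_{0,i}^2\lesssim i^{-r}+d_i$, where $r>1$, $d_i\ge0$ and $d=\sum_id_i\lesssim1$. Then the choice $\gamma=\min\{1,K^{a/r-1}\}/(4\alpha\operatorname{tr}H)$ gives*
$$\mathbb E\|e_K\|_H^2\lesssim d+K^{-(r-1)/\max\{a,r\}}.$$

*Proof.* Telescoping gives $\sum_{k\le n}(\gamma\omega_k\lambda)^2\prod_{k<l\le n}(1-\gamma\omega_l\lambda)^2\le\gamma\lambda$. Hence
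$$\mathbb E\|e_n\|_H^2\le\mathbb E\|e_0\|_H^2+\frac{\sigma^2}{2\alpha}+\frac12\max_{k<n}\mathbb E\|e_k\|_H^2,$$
so all these moments are $O(1)$. Unrolling again, and using (16) and Lemma C.1, gives
$$\mathbb E\|e_K\|_H^2\lesssim d+(K\gamma)^{-(r-1)/a}+(K\gamma)^{1/a}/K.$$
Substituting $\gamma$ proves the claim. ∎

### C.2 Proof of Theorem 4

Theorem 3 gives the lower bounds. We construct matching curricula, giving stepsize zero to unused samples.

**First stage.** If $b_2\le b_1$, take $w_{\rm init}=0$. Otherwise, train on the external teacher for $\lfloor M/2\rfloor\asymp T$ steps with the schedule of Lemma C.2, and call the result $w_{\rm init}$. In the mixed class, set the real stepsizes of this stage to zero and divide the synthetic ones by $1-N/T\ge1/2$.

When $b_2>b_1$, we have $\lambda_i\mathbb E(w_{2,i}^*)^2\lesssim i^{-b_1}$. So Lemma C.2 applies to $w-w_2^*$ with $r=b_1$. In either case, $e_0=w_{\rm init}-w_1^*$ satisfies
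$$\lambda_i\mathbb Ee_{0,i}^2\lesssim i^{-b}+d_i,\qquad d=\sum_id_i\lesssim T^{-(b_1-1)/\max\{a,b_1\}}.\tag{17}$$

**Frozen class.** Apply Lemma C.2 to the $N$ real samples with $r=b$. The risk is $\lesssim d+N^{-(b-1)/\max\{a,b\}}\lesssim F(N,M)$.

**Mixed and general classes.** We apply Theorem 1 with $\eta_n=\eta_1\omega_n$ and the following parameters, where $c_1>0$ is a small constant.

| Protocol | $K$ | $m$ | $q$ |
|---|---|---|---|
| Interleaved | $N$ | $\lfloor M/(2N)\rfloor$ | $c_1m^{-1/(2a)}$ |
| Mixed, $\rho=N/T$ | $\lceil M/2\rceil$ | $1$ | $\sqrt{N/T}/16$ |

In both cases,
$$K\ge N,\qquad K/\chi\asymp N,\qquad Kqm\asymp N_{\rm eq}.$$
For small constants $c_2$ and $c_3$, chosen in this order, set
$$\eta_1=c_2\min\Big\{1,\frac{N^{a/b}}{N_{\rm eq}}\Big\},\qquad L=K\gamma_1,\qquad\mu=c_3\min\big\{1,(N/L)^{a/(a-1)}\big\}.$$
Then $L\asymp\min\{N_{\rm eq},N^{a/b}\}$.

*Conditions.* The first condition in (1) holds for small $c_2$. It also makes the teacher a convex average of past iterates and keeps the synthetic stepsizes below $2/\lambda_1$, so the curriculum is admissible.

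In the mixed protocol, the second condition follows from the first. In the interleaved protocol, it follows from $q^2\sum_i\min\{1,m\lambda_i\}\lesssim q^2m^{1/a}=c_1^2$.

The third condition holds because
$$\chi\gamma_1\operatorname{tr}\widetilde H\lesssim(L/N)\,\mu^{1-1/a}\le c_3^{1-1/a}.$$
Finally, (17) gives $\bar\sigma^2\lesssim1$.

*Bias.* We have $qS_0\asymp L$ and $\tilde\lambda_i\ge\frac12\min\{\lambda_i,\mu\}$. By (16) and (17), the bias is
$$\lesssim d+L^{-(b-1)/a}+e^{-cL\mu}.$$
Here $L\mu\asymp\min\{L,(N^a/L)^{1/(a-1)}\}$. Since $\min\{N,N^{a/b}\}\lesssim L\lesssim N^{a/b}$ and $b>1$, this grows at least as a positive power of $N$. Hence $e^{-cL\mu}\lesssim1/N$.

*Variance.* Put $x_i=\gamma_1\tilde\lambda_i\le1/16$. Then $qS_n\tilde\lambda_i\ge x_i\Omega_n-1/16$, and Lemma C.1 gives
$$\mathsf{Var}\lesssim\chi L^{1/a}/K\asymp L^{1/a}/N.$$

*Fluctuation.* The term $n=K$ of the second sum in $\mathsf{Fluc}$ is at most $\eta_K\operatorname{tr}H\lesssim K^{1-2a}\le1/N$. To all other terms, apply Lemma C.1 with $x_i=\tau_1\lambda_i$, using $\Omega_{n+1}\gtrsim\Omega_n$. Their total is
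$$\lesssim\Big(q^2+\frac1m\Big)\frac{(K\tau_1)^{1/a}}K=q^{2-1/a}\,\frac{\chi L^{1/a}}K\lesssim\frac{L^{1/a}}N.$$

Since $L\lesssim N^{a/b}$, we have $L^{1/a}/N\lesssim L^{-(b-1)/a}$. Therefore
$$\mathbb E\mathcal E(w_T)\lesssim d+L^{-(b-1)/a}\asymp d+N_{\rm eq}^{-(b-1)/a}+N^{-(b-1)/b}\lesssim F(N,M).\qquad∎$$

## D Proof of Proposition 6

Let $H=\operatorname{diag}(i^{-a})_{i\ge1}\oplus\epsilon I_D$, with $D=\lceil N^{4+2a}\rceil$ and $\epsilon=N^2/D$. Let $w^*_{1,i}=i^{(a-b)/2}$ on the first block, and let $w_1^*$ vanish on the second.

**Part 1.** Let $(X,y)$ be the real sample. Then $XX^\top\succeq\epsilon ZZ^\top$, where $Z$ is an $N\times D$ standard Gaussian matrix. We have $\mathbb E\|ZZ^\top/D-I\|_F^2=N(N+1)/D$ and $\mathbb E\|y\|^2\lesssim N$. By Markov's inequality, with probability at least $1/2$ both $XX^\top\succeq(N^2/2)I$ and $\|y\|^2\lesssim N$. On this event the minimum-norm interpolant $\hat w$ satisfies
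$$\|\hat w\|^2=y^\top(XX^\top)^{-1}y\lesssim1/N.$$

Every ridge estimator has norm at most $\|\hat w\|$. An SGD step with batch Hessian $\widehat H$ and stepsize $\gamma$ multiplies $w-\hat w$ by $I-\gamma\widehat H$, which has norm at most one. So every SGD iterate has norm at most $2\|\hat w\|$.

In both cases the first coordinate of the estimate is $O(N^{-1/2})$. Since $w^*_{1,1}=\lambda_1=1$, the expected risk is $\gtrsim1$.

**Part 2.** Apply Appendix B with $M=0$, keeping only the coordinates of the first block. The second block can only increase the sum in (13), so the proof and its constants are unchanged.

**Part 3.** Take $w_{\rm init}=0$ and $\mu=N^{-a/b}$ in Corollary 2. Then $D_\mu\lesssim N^{1/b}+D\epsilon^2/\mu^2\lesssim N^{1/b}$, and the signal energy below $\mu$ is $\lesssim N^{-(b-1)/b}$. Since $\operatorname{tr}H\lesssim N^2$, the required $m$ is polynomial in $N$. ∎
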